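# Exponential Lower Bounds for Efficiency-Based Adaptive Restarting of the GMRES Algorithm

Claude

*Autonomous unpublished manuscript*

Joubert's adaptive rule restarts GMRES when a restart gives more residual reduction per unit of work than one further step. This paper bounds the cost of the rule in exact real arithmetic. Up to a constant factor, the rule satisfies the worst-case work bound of GMRES($s$) for one small value of $s$ determined by the operation costs, and for no larger value. For large even $s$, it needs at least $2^{s/12-4}$ cycles on every system in a ball of radius $s^{-17}$, although GMRES($s$) nearly solves each of these systems in one cycle. On a random orthogonal matrix of large order $N$, it needs at least $\exp(N^{1/600})$ cycles with high probability. Both lower bounds hold for every strategy that restarts when the next step offers a sufficiently small relative gain.

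KEY WORDS Nonsymmetric linear systems; GMRES; Adaptive restarting; Lower bounds; Random matrices

## 1. Introduction

Let the linear system

$$Au=b \tag{1.1}$$

be given, with $A\in\mathbb R^{N\times N}$ nonsingular and initial iterate zero. From a residual $r$, the GMRES algorithm [11] computes in $k$ steps the residual

$$M_k(r)=P(A)r,\qquad \deg P\le k,\quad P(0)=1 \tag{1.2}$$

of least Euclidean norm. Since the work grows quadratically with $k$, the algorithm is usually run in cycles,

$$r_0=b,\qquad r_{t+1}=M_{k_t}(r_t) \tag{1.3}$$

The choice $k_t=s$ gives GMRES($s$). Its worst reduction factor over one cycle is $\psi_s(A)=\sup_{r\ne0}\|M_s(r)\|/\|r\|$, where $r$ ranges over real vectors.

Joubert [6] estimated the total work of GMRES($s$) in terms of $\psi_s(A)$ and proposed a rule which selects the cycle lengths automatically. At each step it compares the logarithmic residual reduction per unit of work with and without a restart. In his convection–diffusion experiments the rule was competitive with the best fixed length tried, and sometimes much faster. He cautioned that a drop in the residual after a long plateau is hard to predict. Other ways of varying the length appear in [1], [8] and [13]. We know of no convergence analysis of the rule of [6].

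The rule has no upper limit on the cycle length, and it never restarts a cycle that has made no progress. One might therefore expect it to lengthen its cycles until a plateau is crossed. We show that this can take exponentially long, even for an orthogonal matrix.

The closest earlier results concern prescribed convergence curves. Greenbaum, Pták and Strakoš [5] showed that full GMRES can have any nonincreasing curve. Vecharynski and Langou [12] and Duintjer Tebbens and Meurant [3] gave analogues for restarted GMRES, and Embree [4] showed that a longer fixed cycle can be worse than a shorter one. The constructions of [3] and [12] prescribe a number of steps bounded by the order of the matrix. Here the number of steps controlled is exponential in the order, and the result survives every perturbation of inverse polynomial size. The proof forces the cycle lengths to behave like a binary counter, a device familiar from the example of Klee and Minty for the simplex method [7]. The underlying matrix is the cyclic shift, a standard example of stagnation [9].

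Section 2 defines the rule and a wider class of strategies. Section 3 determines for which $s$ the rule inherits the work bound of GMRES($s$). Section 4 proves the lower bounds, first near a cyclic shift and then for random orthogonal matrices. Arithmetic is real and exact throughout.

## 2. Definition of restarting strategies

For $r\neq0$ define the *gains*

$$g_k(r)=\log\frac{\|r\|}{\|M_k(r)\|},\qquad h_k(r)=g_1(M_k(r))$$

By (1.2), $g_k+h_k\le g_{k+1}$. A cycle of length $k$ is charged the work

$$w_k=a_wk^2+b_wk+c_w,\qquad a_w>0,\quad b_w,c_w\ge0 \tag{2.1}$$

The *adaptive rule* of [6, sec. 5] ends a cycle at the first $k\ge1$ for which either $M_k(r)=0$ or

$$\frac{g_k(r)+h_k(r)}{w_k+w_1}>\frac{g_{k+1}(r)}{w_{k+1}} \tag{2.2}$$

Let $k_*$ be the least $k\geq1$ with $w_{k+1}>w_k+w_1$, that is, with $2a_wk>c_w$. The test (2.2) cannot hold for $k<k_*$. The operation counts of [6], including the cost of the test, give $k_*=1$ for Orthomin and $k_*=3$ for GMRES.

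A *strategy* is any way of choosing the lengths in (1.3). It may use the whole history of the run, random numbers, or complete knowledge of $A$. We say that it has *patience $d$ from $\bar k$ on* if, for every cycle $t$ and every $k\ge\bar k$,

$$g_{k+d}(r_t)<\Big(1+\frac1k\Big)g_k(r_t)\quad\Longrightarrow\quad k_t\le k \tag{2.3}$$

Such a strategy declines $d$ further steps whose combined gain is below the average gain of one earlier step. Nothing is assumed about its other decisions.

Since $w_{k+1}/(w_k+w_1)=1+(2+o(1))/k$, the adaptive rule has patience 1 from some $\bar k$ on, with $\bar k$ depending only on (2.1). Suppose the right side of (2.2) is replaced by $\max_{1\le j\le d}g_{k+j}/w_{k+j}$, so that the rule looks $d$ steps ahead. The resulting strategy has patience $d$ from the same $\bar k$ on.

## 3. Basic convergence theory

Define the *moments* $c_j(r)=(r,A^jr)$, and write $c_{1:k}(r)$ for the vector of the first $k$ of them. For a coefficient vector $a$, let $|a|$ be its Euclidean norm and let $a(A)=\sum_{i\ge1}a_iA^i$. Coefficient vectors are padded with zeros when necessary. We call $r$ *$(\epsilon,n)$-flat* if every entry of the Gram matrix of $r,Ar,\dots,A^nr$ is within $\epsilon$ of the corresponding entry of the identity. Constants implied by $O(\cdot)$ are absolute unless stated otherwise.

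Let $r'=M_k(r)=r-a(A)r$ and $f_l=(r',A^lr)$. Then

$$f_1=\dots=f_k=0,\qquad c_j(r')=f_j-\sum_{i=1}^ka_if_{i+j}\quad(j\ge1) \tag{3.1}$$

A related link between the end of one cycle and the start of the next is studied in [3].

**Lemma 3.1.** *Let $r$ be $(\epsilon,n)$-flat, with $n\epsilon$ below a suitable absolute constant. Let $k\le n$ and $r'=M_k(r)=r-a(A)r$.*

1. *$|a-c_{1:k}(r)|=O(n\epsilon)|c_{1:k}(r)|$, and $|a|\le2|c_{1:k}(r)|$.*
2. *$\|r\|^2-\|r'\|^2=(1+O(n\epsilon))|a|^2$, and $2g_k(r)=(1+O(n\epsilon))|c_{1:k}(r)|^2$.*
3. *If $2k\le n$ and $1\le j\le k$, then*
$$c_j(r')=-\sum_{k-j<i\le k}a_ic_{i+j}(r)+O(n\epsilon|a|^2)=O(\sqrt n\,\epsilon|a|)$$

*Proof* The normal equations are $Ga=c_{1:k}(r)$, where $\|G-I\|\le n\epsilon$. Also $\|r\|^2-\|r'\|^2=a^TGa$ and $|c_{1:k}(r)|\le\sqrt n\,\epsilon$. This gives 1 and 2. For $k<l\le2k$, flatness gives $f_l=c_l(r)+O(\sqrt n\,\epsilon|a|)$. Substitution in (3.1) gives 3. ■

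The next theorem shows that the adaptive rule inherits the work bound of GMRES($k_*+1$), but not that of GMRES($k_*+2$).

**Theorem 3.1.** *Fix the costs (2.1), and let $0<\zeta<1$.*

1. *If $\psi=\psi_{k_*+1}(A)<1$, the adaptive rule reduces any residual by the factor $\zeta$ with work at most $C(1+\log\zeta^{-1}/\log\psi^{-1})$. Here $C$ depends only on the costs.*
2. *There is an orthogonal $A$ of order $2k_*+2$ with $\psi_{k_*+2}(A)<1$, and a nonempty open set of $b$, for which the rule gives $\|r_t\|\ge0.99\|b\|$ for all $t$.*
3. *For each $0<\rho<1$ there is a normal $A$ of order $k_*+2$ with $A+A^T$ positive definite, and a vector $b$, for which every step of the rule reduces the residual by exactly the factor $\rho$. For this matrix $\psi_{k_*+2}(A)=0$.*

*Proof* Write $K=k_*$.

1: If $\psi=0$, the first cycle solves the system within $K+1$ steps. Otherwise put

$$\lambda=\frac{\log\psi^{-1}}{w_{K+1}},\qquad \mu=\prod_{j\ge1}\Big(1+\frac{w_1}{w_j}\Big)^{-1}>0$$

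Failure of (2.2) at step $j$ implies $g_{j+1}/w_{j+1}\ge(1+w_1/w_j)^{-1}g_j/w_j$. Hence a cycle, or an initial part of one, with $k>K$ steps has $g_k\ge\mu\lambda w_k$. A cycle ended by (2.2) at $k=K$ has $g_K+h_K\ge\lambda w_K$, where $h_K$ is the gain of the next step of the run.

The steps preceding the one that meets the tolerance have total gain less than $\log\zeta^{-1}$. Sum the above inequalities over the cycles formed by these steps, omitting the last piece if it has at most $K$ steps. Each gain is counted at most twice, so these steps cost at most $w_K+2\log\zeta^{-1}/(\mu\lambda)$. The final step either costs $w_1$ or replaces some $w_k$ by $w_{k+1}\le4w_k$.

2: In this part the implied constants may depend on $K$. Let $T_j$ denote the Chebyshev polynomials, and let $\beta>0$ be small. The equation $T_{K+1}(x)=\beta x$ has $K+1$ simple roots $\cos\theta_i$ in $(-1,1)$. Let $A$ be the direct sum of the plane rotations through the angles $\theta_i$. The symmetric part of $A^j$ is $T_j((A+A^T)/2)$. The identity $2T_jT_l=T_{j+l}+T_{|j-l|}$ therefore gives, for every real vector,

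$$c_{K+1}=\beta c_1,\qquad c_{K+1+j}+c_{K+1-j}=\beta(c_{j+1}+c_{j-1})\quad(1\le j\le K) \tag{3.2}$$

The case $j=1$ says that $B=A^{K+2}+A^K-\beta A^2$ has symmetric part $\beta I$. Thus $\|I-\tau B\|<1$ for small $\tau>0$, and $\psi_{K+2}(A)<1$.

Let $\mathcal U=\{r:0<|c_{1:K}(r)|<\beta\|r\|^2/4\}$. The moments $c_0,\dots,c_K$ are an invertible linear function of the squared norms of the components of $r$ in the $K+1$ planes. For $\beta=0$, the moments $(1,0,\dots,0)$ correspond to equal positive weights. The weights remain positive for small $\beta$ and nearby moments, so the open set $\mathcal U$ is nonempty.

Take a unit vector $r\in\mathcal U$. By (3.2) it is $(3\beta,2K)$-flat, and Lemma 3.1 gives $0<g_K\le g_{K+1}\le(1+O(\beta))g_K$. For small $\beta$ the rule therefore restarts after exactly $K$ steps. The same lemma gives, for $r'=M_K(r)=r-a(A)r$,

$$|c_{1:K}(r')|/\|r'\|^2\le\tfrac12|c_{1:K}(r)|,\qquad g_K\le|c_{1:K}(r)|^2,\qquad 0<|a|<\beta/2$$

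Suppose $c_{1:K}(r')=0$. Then (3.2) gives $c_{K+1}(r')=0$ and $c_{K+2}(r')=\beta\|r'\|^2$. Let $p\ge1$ be the largest index with $a_p\ne0$. Using (3.1) successively for $j=K+1-p,\dots,K+1$ shows that $f_l=0$ for $1\le l\le K+1+p$. Hence

$$\beta\|r'\|^2=-a_pf_{K+2+p}\le|a_p|\,\|r'\|$$

This contradicts $|a|<\beta/2$, since $\|r'\|>1/2$. Thus $r'\in\mathcal U$. The run remains in $\mathcal U$, and its total gain is less than $\beta^2$.

3: Choose $v_0,\dots,v_{K+1}\in\mathbb R^{K+2}$ with the positive definite Gram matrix $[\rho^{|i-j|}]$. The map $v_i\mapsto v_{i+1}$, $i\le K$, extends to an orthogonal matrix $U$. Put $A=I-\rho U$ and $b=v_0$. For $0\le l<k\le K+1$,

$$(U^kb,AU^lb)=\rho^{k-l}-\rho\cdot\rho^{k-l-1}=0$$

so $M_k(b)=\rho^kU^kb$. Since $U$ is orthogonal and commutes with $A$, the same formula holds with $U^jb$ in place of $b$. Thus $g_K+h_K=g_{K+1}$, every cycle has length $K$, and every step gains $\log\rho^{-1}$. ■

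The failure in part 2 uses the exact relation $c_{K+1}=\beta c_1$. Cycles of length $K$ drive only $c_1,\dots,c_K$ toward zero. If a perturbation leaves a nonzero $c_{K+1}$ behind, the rule eventually detects it and takes a longer cycle. The next section bounds from below the cost of escaping in this way.

## 4. Computational complexity of adaptive restarting

The mechanism is as follows. Near a flat vector, a large moment followed by a small one forces a restart. A cycle ending there removes this obstacle, since it makes all moments up to its own length much smaller. By part 3 of Lemma 3.1, however, the new small moments form a scaled copy of the higher ones. Condition (2.3) depends only on ratios of gains, so the copy contains new obstacles. These must all be removed before the next of the original obstacles can be reached.

We first need an estimate that does not deteriorate with the number of cycles. Throughout this section we assume

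$$\|A^j\|\le2\qquad(1\le j\le3n) \tag{4.1}$$

**Lemma 4.1.** *Let $r$ be $(\epsilon,3n)$-flat, with $n^2\epsilon$ below a suitable absolute constant. Let $K\le n$ and $\gamma=|c_{1:K}(r)|$. Let $r'$ be obtained from $r$ by any finite number of cycles, the longest of length $F\le K$, where $F=0$ if there are none.*

1. *$\|r'-r\|=O(n\epsilon)$, and $r'$ is $(O(n\epsilon),3n)$-flat.*
2. *$c_j(r')=c_j(r)+O(n^{3/2}\epsilon\gamma)$ for $F<j\le2n$.*
3. *$c_j(r')=O(n^{3/2}\epsilon\gamma)$ for $1\le j\le F$.*

*Proof* Number the residuals from $r_0=r$, and write $r_{t+1}=r_t-a^{(t)}(A)r_t$. Put

$$x^{(t)}=\sum_{u<t}a^{(u)},\qquad S_t=\sum_{u<t}|a^{(u)}|^2$$

Note that $\gamma\le\sqrt n\,\epsilon$, and that $\|x(A)\|\le2\sqrt n|x|$ for $x\in\mathbb R^n$.

Suppose for the moment that $x=x^{(t)}$ satisfies $|x|\le13\gamma$ and that $S_t\le102\gamma^2$. The factors $I-a^{(u)}(A)$ commute. Adding their logarithmic series and exponentiating gives

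$$r_t=\Big[I-x(A)+\tfrac12x(A)^2-\tfrac12\sum_{u<t}a^{(u)}(A)^2\Big]r+O(n^{3/2}\gamma^3) \tag{4.2}$$

In particular $\|r_t-r\|=O(\sqrt n\,\gamma)$, so $r_t$ satisfies assertion 1.

For $1\le j\le2n$, flatness gives $(x(A)r,A^jr)=x_j+O(\sqrt n\,\epsilon\gamma)$ and $(r,A^jx(A)r)=O(\sqrt n\,\epsilon\gamma)$. The terms of higher order contribute $O(n\gamma^2)$. Hence

$$c_j(r_t)=c_j(r)-x_j+O(n^{3/2}\epsilon\gamma) \tag{4.3}$$

Flatness also gives $\|x(A)r\|^2=|x|^2+O(n\epsilon\gamma^2)$, and $(r,y(A)^2r)=O(n\epsilon|y|^2)$ for every $y\in\mathbb R^n$. So (4.2) yields

$$\|r\|^2-\|r_t\|^2=2x^Tc_{1:K}(r)-|x|^2+O(n^2\epsilon\gamma^2) \tag{4.4}$$

We now prove by induction that $|x^{(t)}|\le3\gamma$ and $S_t\le2\gamma^2$. Assume this for all indices up to $t$. By Lemma 3.1 and (4.3), $|a^{(t)}|\le2|c_{1:K}(r_t)|\le10\gamma$. The provisional bounds therefore hold at $t+1$, and so does (4.4). By part 2 of Lemma 3.1, its left side is $(1+O(n^2\epsilon))S_{t+1}$. Thus

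$$S_{t+1}+|x^{(t+1)}-c_{1:K}(r)|^2=(1+O(n^2\epsilon))\gamma^2\le2\gamma^2$$

This completes the induction and proves 1.

Assertion 2 is (4.3) with $x_j=0$. For 3, let $u$ be the last cycle of length at least $j$. Part 3 of Lemma 3.1 gives $c_j(r_{u+1})=O(n^{3/2}\epsilon\gamma)$. The coordinate $x_j$ does not change afterwards, so by (4.3) the bound persists. ■

Now fix a run whose initial residual $r_0$ is an $(\epsilon,3n)$-flat unit vector. Assume that $\epsilon\le n^{-6}$ and that $n$ is sufficiently large, and put $\theta=n^5\epsilon$. A residual of the run is *early* if all preceding cycles have length at most $n$. A *record after $r$* is a later cycle that is longer than every cycle between $r$ and itself.

**Lemma 4.2.** *Let $r$ be early, let $K\le n$, and put $\gamma=|c_{1:K}(r)|$. Let $r'$ follow $r$ in the run, with the longest cycle between them of length $F\le K$.*

1. *$\|r'-r_0\|=O(n\epsilon)$, and $|c_j(r')-c_j(r)|\le\theta\gamma$ for $F<j\le2n$.*
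2. *Let the strategy have patience $d\le n$ from $\bar k\le n/2$ on, and let $n/2\le k\le n$. If $c_{1:k}(r')\ne0$ and*
$$\sum_{j=k+1}^{k+d}c_j(r')^2\le\frac{|c_{1:k}(r')|^2}{2n}$$
*then the cycle started from $r'$ has length at most $k$.*
3. *Suppose the cycle started from $r'$ has length $k$, with $n/2\le F<k\le K$, and produces $r''$. Put $v_i=c_i(r)$ for $F<i\le k$, and $v_i=0$ otherwise. Then*
$$|c_{1:k}(r'')|\le2n\epsilon|v|+\theta\epsilon\gamma$$
*and, for $n/2\le j\le k$,*
$$\Big|c_j(r'')+\sum_iv_ic_{i+j}(r_0)\Big|\le\theta\epsilon\gamma$$

*Proof* Apply Lemma 4.1 from $r_0$ with $K=n$. Every early residual is within $O(n\epsilon)$ of $r_0$ and is $(O(n\epsilon),3n)$-flat. Its moments of orders $1,\dots,2n$ are at most $2\epsilon$ in modulus. Those of orders $n+1,\dots,2n$ are within $O(n^2\epsilon^2)$ of the moments of $r_0$.

Now apply Lemma 4.1 from $r$. The errors in its parts 2 and 3 are $O(n^{5/2}\epsilon\gamma)$, which proves 1. Under the hypothesis of 2, Lemma 3.1 gives

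$$g_{k+d}(r')/g_k(r')\le\Big(1+\frac1{2n}\Big)(1+O(n^2\epsilon))<1+\frac1k$$

so (2.3) applies.

For 3, write $r''=r'-a(A)r'$. The same error bounds and Lemma 3.1 give $|a-v|=O(n^3\epsilon\gamma)$. Since $|v|\le\gamma\le2\sqrt n\,\epsilon$, part 3 of Lemma 3.1 gives

$$c_j(r'')=-\sum_{i>k-j}v_ic_{i+j}(r')+O(n^{7/2}\epsilon^2\gamma)\qquad(1\le j\le k)$$

The norm bound follows. If $j\ge n/2$ and $v_i\ne0$, then $i+j>n\geq k$. The restriction on $i$ may then be dropped, and $c_{i+j}(r')$ may be replaced by $c_{i+j}(r_0)$ with total error $O(n^{5/2}\epsilon^2\gamma)$. ■

**Lemma 4.3.** *Let $j_0<\dots<j_m\le n$, and let $R_0,\dots,R_m$ be sets of early residuals with $r_0\in R_m$. Suppose that whenever $r\in R_i$, $0\le l<i$, and some cycle after $r$ is longer than $j_{l+1}$, there is a record after $r$ with length in $(j_l,j_{l+1}]$ and result in $R_l$. Then the first $2^m-1$ cycles have length at most $n$.*

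*Proof* We show by induction on $i$ that the $2^i-1$ cycles following any $r\in R_i$ have length at most $j_i$. This is trivial if $i=0$ or if no later cycle is longer than $j_i$. Otherwise the first longer cycle is preceded by the records for $l=0,\dots,i-1$, in this order. The record for $l$ is followed by $2^l-1$ cycles of length at most $j_l$, none of which is a record after $r$. So at least $\sum_{l<i}2^l=2^i-1$ cycles precede the first one longer than $j_i$. ■

### 4.1. The case of A near a cyclic shift

Let $q=d+1\geq 2$ divide $s$, and let $N\ge s$. Let $Q$ be the permutation matrix that shifts the coordinate vectors $e_0,\dots,e_{s-1}$ cyclically and fixes the others. Put

$$\hat b=e_0+s^{-11}(e_0+e_q+e_{2q}+\dots+e_{s-q})$$

**Theorem 4.1.** *For each $\bar k$ there is $s_0$, independent of $d$ and $N$, such that the following holds for $s\ge s_0$ and all $A$, $b$ with $\|A-Q\|\le s^{-17}$ and $\|b-\hat b\|\le s^{-17}$.*

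1. *$\psi_s(A)\le\|I-A^s\|\le2s^{-16}$.*
2. *Every strategy with patience $d$ from $\bar k$ on gives*
$$\|r_t\|\ge(1-1/s)\|b\|\qquad\text{for all } t\le2^{s/(6(d+1))-4}$$

*Proof* For $j\le s$ we have $\|A^j-Q^j\|\le2s^{-16}$. Since $Q^s=I$, this proves 1. It also gives (4.1) for $n=\lfloor(s-1)/3\rfloor$.

Let $\chi_j=1$ if $q$ divides $j$, and $\chi_j=0$ otherwise. With $\tau=s^{-11}$, direct computation gives, for $0<j<s$,

$$\frac{(\hat b,Q^j\hat b)}{\|\hat b\|^2}=\delta\chi_j,\qquad \delta=\frac{2\tau+\tau^2s/q}{1+2\tau+\tau^2s/q}\in[\tau,3\tau]$$

Rescale the run so that $\|r_0\|=1$. Then $r_0$ is $(\epsilon,3n)$-flat with $\epsilon=2\delta$, we have $\theta\le n^{-6}$, and

$$c_j(r_0)=\delta(\chi_j+O(s^{-5}))\qquad(1\le j\le3n) \tag{4.5}$$

Let $j_1<\dots<j_m$ be the multiples of $q$ in $[n/2,n-d]$. Then $m\ge n/(2q)-2\ge s/(6q)-3$. If $m=0$ the assertion concerns only $t=0$, so assume $m\ge1$ and put $j_0=j_1-q$.

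Let $R_0$ contain all early residuals. For $i\ge1$ put $\beta_i=(m+1-i)n^{-3}\le n^{-2}$. Let $R_i$ contain the early residuals $r$ for which some $\alpha\ne0$ satisfies

$$|c_{1:j_i}(r)|\le n^2|\alpha|,\qquad |c_j(r)-\alpha\chi_j|\le\beta_i|\alpha|\quad(j_1\le j\le j_i+d) \tag{4.6}$$

By (4.5), $r_0\in R_m$ with $\alpha=\delta$.

Fix $r\in R_i$ with $i\geq1$, and use Lemma 4.2 with $K=j_i$, so that $\theta\gamma\le n^{-4}|\alpha|$. Let $1\le l\le i$. Until a cycle after $r$ has reached length $j_l$, the moment of order $j_l$ has modulus at least $|\alpha|/2$, and the next $d$ moments have modulus at most $2n^{-2}|\alpha|$. By part 2 of the lemma, the first cycle of length at least $j_l$, if there is one, has length exactly $j_l$. This verifies the hypothesis of Lemma 4.3 for $l=0$.

Now let $1\le l<i$, and consider the record of length $j_{l+1}$, with result $r''$. The longest earlier cycle after $r$ has length $F$ with $j_l\le F<j_{l+1}$. The vector $v$ of Lemma 4.2 therefore has at most one nonzero entry in each residue class modulo $q$. The entry $v_{j_{l+1}}$ is within $\beta_i|\alpha|$ of $\alpha$, and the others have modulus at most $\beta_i|\alpha|$.

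Put $\alpha'=-\delta v_{j_{l+1}}$. For $j_1\le j\le j_{l+1}$, part 3 of the lemma and (4.5) give

$$|c_j(r'')-\alpha'\chi_j|\le\delta|\alpha|(\beta_i+O(n^{-4}))\le\frac{\beta_i+O(n^{-4})}{1-\beta_i}|\alpha'|\le\beta_l|\alpha'|$$

The last inequality uses $\beta_i^2\le n^{-4}$ and $\beta_l\ge\beta_i+n^{-3}$. Also $|c_{1:j_l}(r'')|=O(n\delta|\alpha|)\le n^2|\alpha'|$. Hence $r''\in R_l$.

By Lemma 4.3, $r_t$ is early for $t\le2^m-1$, and $2^m-1\ge2^{s/(6q)-4}$. Early residuals are within $O(n\epsilon)\le1/s$ of $r_0$. ■

For the adaptive rule, $d=1$ and the bound is $2^{s/12-4}$ cycles. Looking further ahead leaves the cost superpolynomial in $s$ as long as $d=o(s/\log s)$. In contrast, the predetermined lengths $1,2,4,\dots$ reduce the residual of these systems by the factor $2s^{-16}$ with $O(s^2)$ work. The delay is therefore caused by the restart test, and can be avoided without knowing $s$.

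### 4.2. The case of A random orthogonal

The obstacles need not be placed by hand. Let $A$ be Haar distributed on the orthogonal group of order $N$, and let $r_0$ be a fixed unit vector. Put

$$n=\lfloor N^{1/22}\rfloor,\qquad\delta=N^{-1/2},\qquad\ell=\lfloor n^{1/12}\rfloor,\qquad L=7\ell$$

All statements below are for sufficiently large $N$.

**Lemma 4.4.** *The matrix $A$ can be coupled with independent standard normal variables $\xi_1,\dots,\xi_{3n}$ so that, with probability $1-O(ne^{-n/2})$,*

$$|\xi_j|\le\sqrt n,\qquad c_j(r_0)=\delta(\xi_j+O(n^2\delta))\qquad(1\le j\le3n) \tag{4.7}$$

*Proof* Generate $v_j=A^jr_0$ successively. Let $P$ and $P'$ be the orthogonal projectors onto the spans of $v_0,\dots,v_{j-2}$ and of $v_1,\dots,v_{j-1}$. Given these vectors, $A$ is a uniformly distributed isometry between the orthogonal complements of the two spans (see, e.g., [2, Theorem 3.1]). We may therefore take

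$$v_j=APv_{j-1}+\|(I-P)v_{j-1}\|\frac{(I-P')z_j}{\|(I-P')z_j\|}$$

with independent standard normal vectors $z_j$. Put $\xi_j=(r_0,z_j)$. With the stated probability, $|\xi_j|\le\sqrt n$, $\|P'z_j\|\le n$ and $\big|\|z_j\|-\sqrt N\big|\le n$ for all $j\le3n$.

Assume inductively that $|c_i(r_0)|\le2\sqrt n\,\delta$ for $1\le i<j$. The Gram matrix $[c_{|i-l|}(r_0)]$ of $v_0,\dots,v_{j-1}$ has eigenvalues at least $1/2$. Hence $\|Pv_{j-1}\|$ and $\|P'r_0\|$ are $O(n\delta)$. Since $APv_{j-1}$ lies in the range of $P'$,

$$c_j(r_0)=O(n^2\delta^2)+(1+O(n^2\delta^2))\frac{\xi_j+O(n^2\delta)}{\sqrt N+O(n)}$$

This gives (4.7) and continues the induction. ■

A *filter* is a unit vector $a$ supported on $L$ consecutive integers in $[0,n]$. Its *output* is

$$y_j=\sum_ia_i\xi_{i+j}\qquad(1\le j\le n)$$

Given $\omega>0$, we say that $y$ has a *trap* in $(p,p+L]$ if there are integers $p_1\in(p+2\ell,p+3\ell]$ and $p_2\in(p+6\ell,p+7\ell]$ such that

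$$|y_{p_1+1}|>\omega,\qquad |y_{p_\nu}|\le\omega,\qquad\sum_{p_\nu-2\ell<j\le p_\nu-\ell}y_j^2\ge9n\omega^2\qquad(\nu=1,2) \tag{4.8}$$

We use the following case of Nazarov's form of Turán's lemma [10]. Let $P$ be a trigonometric polynomial with at most three exponential terms, and let $E$ be a subset of the circle of normalized measure $|E|>0$. Then the moduli of the coefficients of $P$ sum to at most $(C/|E|)^2\sup_E|P|$, where $C$ is absolute.

**Lemma 4.5.** *There are absolute constants $\sigma,\sigma'>0$ such that, for $\omega=\sigma\sqrt{\ell/n}$, the output of any fixed filter has a trap in any fixed interval $(p,p+L]\subset(0,n]$ with probability at least $\sigma'\ell^3/n$.*

*Proof* Let $S$ be the shift on sequences. For indices $i_1<i_2<i_3$ and a unit vector $z\in\mathbb R^3$, the standard deviation of $\sum_\nu z_\nu y_{i_\nu}$ is $D=|\sum_\nu z_\nu S^{i_\nu}a|$. We need two lower bounds for $D$.

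First, by Parseval's identity, $D^2$ is the mean over the circle of $|\hat a|^2|P|^2$, where $P$ has coefficients $z_\nu$. Here $|\hat a|^2$ has mean 1 and is at most $L$. By Nazarov's inequality, the set where $|P|\le(2CL)^{-2}$ has measure at most $1/(2L)$. Hence $D^2\ge\frac12(2CL)^{-4}$. The largest eigenvalue of the covariance matrix is at least 1, so any three distinct outputs have joint density $O(L^4)$.

Second, suppose the three indices are at least $\ell$ apart and $z_1\ne0$. On the $L$ coordinates carrying $S^{i_1}a$, the combination equals $z_1(I+T)S^{i_1}a$, where $T^7=0$ and $\|T\|\le2/|z_1|$. Inverting $I+T$ by its finite series gives $D\ge|z_1|^7/448$. Dropping the first term, and then the first two, gives in the same way

$$D\ge\max\big\{|z_1|^7/448,\ \ |z_2|^7/448-|z_1|,\ \ |z_3|-|z_1|-|z_2|\big\}$$

The right side is continuous and positive on the unit sphere. So the covariance matrix of three such outputs has eigenvalues at least some absolute constant $\sigma_1>0$.

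Fix one of the $\ell^2$ pairs $(p_1,p_2)$. By the second bound, the event $|y_{p_1}|,|y_{p_2}|\le\omega$ has probability at least $\sigma_2\omega^2$, with $\sigma_2>0$ absolute. Given these two values, each $y_j$ occurring in the sums in (4.8) has variance at least $\sigma_1$. It therefore has modulus below $\sqrt{\sigma_1}/8$ with conditional probability at most $1/8$. By Markov's inequality, with conditional probability at least $1/2$, both sums are at least $\sigma_1\ell/128$. Choose $\sigma$ so that $9n\omega^2=\sigma_1\ell/128$.

By the first bound, the probability that $y_{p_1}$, $y_{p_2}$ and some third output in the interval all have modulus at most $\omega$ is $O(L^5\omega^3)$. This is $o(\omega^2)$, since $L^5\omega=O(n^{-1/24})$. Thus, with probability at least $\sigma_2\omega^2/4$, both sums are large enough and $p_1,p_2$ are the only indices in the interval with $|y_j|\le\omega$. These events imply (4.8) and are disjoint for different pairs. Summing over the pairs proves the lemma. ■

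**Theorem 4.2.** *For each $\bar k$ there is $N_0$ such that the following holds for $N\ge N_0$. Let $A$ be a Haar distributed orthogonal matrix of order $N$, and let $b\ne0$ be fixed. With probability at least $1-\exp(-N^{1/600})$, every strategy with patience 1 from $\bar k$ on gives*

$$\|r_t\|\ge(1-N^{-1/3})\|b\|\qquad\text{for all } t\le\exp(N^{1/600})$$

*Proof* Normalize $\|b\|=1$. Put $W=\lfloor n/\sqrt\ell\rfloor$, $m=\lfloor\sqrt\ell/3\rfloor$ and $j_i=\lceil n/2\rceil+iW$, so that $j_m\le n$.

For each possible support, choose an $n^{-2}$-net of at most $(3n^2)^L$ filters. For a fixed filter, trap events whose offsets $p$ are spaced by $2L$ are independent. By Lemma 4.5, a given interval $(j_l,j_{l+1}]$ contains no trap with probability at most

$$(1-\sigma'\ell^3/n)^{\lfloor W/(2L)\rfloor}\le\exp(-\sigma'\ell^{3/2}/20)$$

There are $\exp(O(\ell\log n))$ pairs consisting of a net filter and an interval. Hence, with the probability claimed in the theorem, (4.7) holds and every net filter has a trap in every interval $(j_l,j_{l+1}]$. The rest of the proof is deterministic on this event.

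The vector $r_0$ is $(\epsilon,3n)$-flat with $\epsilon=2\sqrt n\,\delta$. We have $\theta\le2n^{-11/2}$ and $\omega\ge n^{-1/2}$. Let $R_i$ contain the early residuals $r$ for which there are $\alpha\ne0$ and a filter with output $y$ such that

$$|c_{1:j_i}(r)|\le n^2|\alpha|,\qquad|c_j(r)-\alpha y_j|\le|\alpha|/n\quad(j_0<j\le j_i) \tag{4.9}$$

Taking $\alpha=\delta$ and the filter with $a_0=1$ shows that $r_0\in R_m$.

Let $r\in R_i$ and $l<i$, and suppose that some later cycle is longer than $j_{l+1}$. Replace the filter in (4.9) by its nearest net point. This changes each output by at most $n^{-2}\sqrt{Ln}\le1/n$. Call the new output $y$, and take a trap $(p_1,p_2)$ of $y$ in $(j_l,j_{l+1}]$.

Use Lemma 4.2 with $K=j_i$. For $j_0<j\le j_i$, the moment of order $j$ stays within $3|\alpha|/n\le\omega|\alpha|/2$ of $\alpha y_j$ until a cycle of length at least $j$ occurs. Consequently, while no cycle after $r$ has been longer than $p_\nu-2\ell$, the current residual $r'$ satisfies

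$$|c_{p_\nu}(r')|\le\tfrac32\omega|\alpha|,\qquad|c_{1:p_\nu-1}(r')|\ge\tfrac52\sqrt n\,\omega|\alpha|$$

By part 2 of the lemma, the next cycle is then shorter than $p_\nu$.

Consider the first cycle after $r$ that is longer than $p_1$. Let $k$ be its length and $r''$ its result, and let $F$ be the greatest length between $r$ and this cycle. The case $\nu=1$ gives $F>p_1-2\ell$. Since $F\le p_1\le p_2-2\ell$, the case $\nu=2$ gives $k<p_2$. So this cycle is a record with length in $(j_l,j_{l+1}]$, and $k-F<L$.

The vector $v$ of Lemma 4.2 includes the entry of index $p_1+1$, so $|v|\ge\omega|\alpha|/2$. Thus $v/|v|$ is a filter. Let $y'$ be its output and put $\alpha'=-\delta|v|$. Then

$$\theta\epsilon\gamma/|\alpha'|\le8n^{-3}/\omega\le8n^{-5/2}$$

Part 3 of Lemma 4.2 and (4.7) now give $|c_{1:j_l}(r'')|=O(n^{3/2})|\alpha'|$ and

$$|c_j(r'')-\alpha'y'_j|\le\big(8n^{-5/2}+O(\sqrt L\,n^2\delta)\big)|\alpha'|\le|\alpha'|/n\qquad(j_0<j\le j_l)$$

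Hence $r''\in R_l$.

By Lemma 4.3, $r_t$ is early for $t\le2^m-1$. Since $m$ is of order $N^{1/528}$, this range includes all $t\le\exp(N^{1/600})$. Early residuals are within $O(n\epsilon)\le N^{-1/3}$ of $r_0$. ■

## 5. Conclusions

The adaptive rule of [6] satisfies the worst-case work bound of GMRES($k_*+1$) up to a constant, and this guarantee does not extend to longer cycles, even for definite normal matrices. On indefinite matrices close to a cyclic shift, the rule needs exponentially many cycles throughout a ball of inverse polynomial radius, and no fixed amount of look-ahead removes the delay. On most orthogonal matrices of large order its cost is superpolynomial, while full GMRES needs at most $N$ steps.

The exponents have not been optimized, and Theorem 4.2 is purely asymptotic. The proofs compare gains that soon fall below rounding level, so they do not describe floating point runs. It remains open whether the rule eventually converges for almost every system (1.1).

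## REFERENCES

1. A. H. Baker, E. R. Jessup and Tz. V. Kolev. A simple strategy for varying the restart parameter in GMRES(m). *J. Comput. Appl. Math.*, 230, 751–761, 2009.
2. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of Ax = b. arXiv:2602.04842, 2026.
3. J. Duintjer Tebbens and G. Meurant. On the admissible convergence curves for restarted GMRES. Preprint.
4. M. Embree. The tortoise and the hare restart GMRES. *SIAM Rev.*, 45, 259–266, 2003.
5. A. Greenbaum, V. Pták and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 17, 465–469, 1996.
6. W. Joubert. On the convergence behavior of the restarted GMRES algorithm for solving nonsymmetric linear systems. *Numer. Linear Algebra Appl.*, 1, 427–447, 1994.
7. V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, O. Shisha, editor, pages 159–175. Academic Press, New York, 1972.
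8. K. Moriya and T. Nodera. Usage of the convergence test of the residual norm in the Tsuno–Nodera version of the GMRES algorithm. *ANZIAM J.*, 49, 293–308, 2007.
9. N. M. Nachtigal, S. C. Reddy and L. N. Trefethen. How fast are nonsymmetric matrix iterations? *SIAM J. Matrix Anal. Appl.*, 13, 778–795, 1992.
10. F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5, 663–717, 1994.
11. Y. Saad and M. H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Stat. Comp.*, 7, 856–869, 1986.
12. E. Vecharynski and J. Langou. Any decreasing cycle-convergence curve is possible for restarted GMRES. arXiv:0907.3573, 2009.
13. L. Zhang and T. Nodera. A new adaptive restart for GMRES(m) method. *ANZIAM J.*, 46, C409–C425, 2005.
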